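# Predicting Contagion on Any Undirected Network (From Very Few Cascades)

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many cascades a learner must see before it can predict the next one. Each observation is a random seed set together with the final set of infections, with no timestamps. For every undirected independent cascade network on $n$ vertices and every product distribution on seeds, we give a polynomial-time algorithm that uses $\mathrm{poly}(\log n,1/\epsilon)$ cascades. It learns the infection probability of every vertex, as a function of the seed set, to mean squared error $\epsilon$. Nothing is assumed about degrees, cycles, transmission probabilities or seeding rates. Earlier bounds for general networks are polynomial in $n$. A slower algorithm reaches average error $\epsilon$ from $\mathrm{poly}(1/\epsilon)\log k$ cascades, where $k$ bounds the expected number of seeds, however large the network is. We show that the factor $\log k$ is necessary, and that $n^{\Omega(1)}$ cascades are needed if edges are directed or seeds are dependent.

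## 1. Introduction

Amin, Heidari and Kearns (2014) introduced the problem of learning a network from the seeds and final infections of a contagion. They recovered trees by estimating *lifts*: the increase in the infection probability of one vertex when another is seeded. Their motivation was to anticipate future epidemics and marketing campaigns. In those applications the population is large and cascades are scarce, so even a sample size linear in the population is out of reach.

Exact recovery of the edges cannot meet this constraint. The lower bound of Amin et al. shows that it can take exponentially many cascades on a tree. We therefore study prediction itself: given the seeds of a new cascade, how likely is each vertex to be infected?

At first this also seems to need many cascades. Consider $\sqrt n$ loosely linked communities of size $\sqrt n$, each receiving about one seed per cascade. The fate of a vertex depends strongly on where the seeds fall. Yet after polylogarithmically many cascades, almost none of the next seeds has ever been a seed before.

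Our main result is that polylogarithmically many cascades suffice on every undirected network, with an efficient algorithm (Theorem 1). With more computation the dependence on the size of the network disappears, even if edges are arbitrarily correlated (Theorem 3). The output is a predictor rather than a graph, and we have not optimized the polynomials.

The reason is reciprocity. In an undirected network, the way a vertex catches the infection reveals how it would spread it, so its infection history can stand in for the missing experiments. To use this we must first discard the seeds that are irrelevant to a given vertex. We do so with a variance inequality for percolation clusters that holds on every graph (Lemma 3).

### 1.1. Related Work

The independent cascade model is described by Kempe et al. (2003). Netrapalli & Sanghavi (2012) recover the graph from infection times. Without accurate times, Supeesun & Fakcharoenphol (2017) and Hoffmann & Caramanis (2019) recover restricted classes such as trees, graphs of large girth and graphs of bounded degree.

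The prediction problem is known as learning the influence function (Du et al., 2014; Narasimhan et al., 2015; He et al., 2016). These works allow directed edges and arbitrary seed distributions, and their sample bounds are polynomial in $n$. Theorem 4 shows that either freedom forces such a dependence. We know of no earlier bound of order $n^{o(1)}$ for all undirected networks with independent seeds.

Infection probabilities are coverage functions. Feldman & Kothari (2014) learn these from $\mathrm{poly}(1/\epsilon)\log n$ examples under the uniform distribution, where only a few coordinates matter. Under sparse seeding a constant fraction of the coordinates can matter, and general coverage functions need $\Omega(n)$ examples (Theorem 4(b)).

Several of our tools are borrowed. Lemma 3 combines the cluster fluctuation method of Aizenman et al. (1987), in the martingale form used by Hutchcroft (2020), with revealing coordinates in random order (see Chen & Eldan, 2022). The recursive compression of moment tensors in Section 4 follows Liu & Li (2022) and Diakonikolas & Kane (2024). Section 5 uses the perceptron argument (Novikoff, 1962).

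## 2. Models

Let $|V|=n\ge2$. In the *independent cascade model*, each pair $e$ of vertices is active independently with probability $p_e\in[0,1]$, where $p_e=0$ for non-edges. The connected components of the active edges are the *clusters*. They form a partition $\Pi$ of $V$, and $C_u$ denotes the cluster of $u$.

Independently of $\Pi$ and of each other, vertices join the seed set $S$ with probabilities $q_u\in[0,1)$. The infected set $A$ is the union of the clusters that meet $S$. The learner sees independent *cascades* $(S,A)$ and knows neither $p$ nor $q$. This is the passive model of Amin et al.

A *cluster model* is defined in the same way, except that $\Pi$ may be any random partition. This covers correlated edges, mixtures of networks, transmission within groups, and hidden vertices that are never seeded.

Write $Y_u=\mathbf 1(u\notin A)$ and $F_v(S)=E[Y_v\mid S]$. A *predictor* $h$ maps seed sets to $[0,1]$, possibly using random coins. Its error at $v$ is
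$$\mathrm{err}_v(h)=E\,(h(S)-F_v(S))^2 .$$
This differs from $E(h(S)-Y_v)^2$ by a quantity that does not depend on $h$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(L/\delta))$ fresh cascades therefore let us choose, from $L$ predictors, one within $\epsilon/2$ of the best with probability $1-\delta$. We call this step *validation*.

Put $\mu_u=-\ln(1-q_u)\ge q_u$. For any vector $c$ write $c(B)=\sum_{u\in B}c_u$. Given $\Pi$, each cluster $B$ escapes infection independently with probability $e^{-\mu(B)}$. Running times count expected arithmetic operations, with standard linear algebra routines taken as exact.

## 3. Learning Arbitrary Networks with Passive Seeds

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$. There is an algorithm that uses $m=\mathrm{poly}(\log n,1/\epsilon)\log(1/\delta)$ cascades and $n^2\,\mathrm{poly}(m)$ time, with the following guarantee. In every independent cascade model, with probability at least $1-\delta$, it returns predictors $h_v$ such that $\mathrm{err}_v(h_v)\le\epsilon$ for all $v\in V$.*

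In this section we find, for each $v$, a set of vertices that receives few seeds and nearly determines $F_v$. The set may contain very many vertices. Section 4 learns the dependence on it.

### 3.1. Characterizing Co-Infections

Fix $v$, and write $C=C_v$ and $F=F_v$. Set $\alpha=\epsilon/40$ and $\Lambda=\ln(1/\alpha)$. A cluster matters only if its infection is in doubt, so define
$$\chi=\mathbf 1(\alpha\le\mu(C)\le\Lambda),\qquad g(u)=E[\chi\,\mathbf 1(u\in C)].$$
Then
$$\sum_u q_ug(u)\le E[\chi\,\mu(C)]\le\Lambda. \tag{1}$$
The conditional variance $\sigma^2=\mathrm{Var}(Y_v\mid\Pi)=e^{-\mu(C)}(1-e^{-\mu(C)})$ is at least $\alpha/2$ when $\chi=1$, and at most $\alpha$ when $\chi=0$.

Our first lemma expresses reciprocity. It bounds the hidden cluster of $v$ in terms of visible infections.

**Lemma 1.** *(a) In any cluster model, $E[\chi\,c(C)^2]\le\frac2\alpha E(\sum_uc_uY_u)^2$ for all $c\in\mathbb R^V$.*

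*(b) In the independent cascade model, $g(u)\le\frac2\alpha\mathrm{Cov}(Y_u,Y_v)$ for all $u$.*

*Proof.* Given $\Pi$, the sum $\sum_uc_uY_u$ has one independent term per cluster. The term of $C$ has variance $\sigma^2c(C)^2$, which gives (a). For (b), conditioning on $\Pi$ gives
$$\mathrm{Cov}(Y_u,Y_v)=E[\sigma^2\mathbf 1(u\in C)]+\mathrm{Cov}\big(e^{-\mu(C_u)},e^{-\mu(C_v)}\big).$$
Both arguments of the last covariance are decreasing functions of the independent edges. It is therefore nonnegative by Harris's inequality (Harris, 1960). □

For $M\ge1$, call $J\subseteq V$ an **$M$-window** for $v$ if
$$q(J)\le M\qquad\text{and}\qquad\sum_{u\notin J}q_ug(u)^2\le\alpha .$$
Let $F_J=E[F\mid S\cap J]$. Split $F=F'+F''$, where $F'(S)=E_\Pi[\chi\,\mathbf 1(C\cap S=\emptyset)]$.

**Lemma 2.** *In any cluster model, $\mathrm{Var}(F'')\le\alpha$. If $J$ is a window, then $E(F-F_J)^2\le4\alpha$.*

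*Proof.* By Jensen's inequality, $\mathrm{Var}(F'')\le E[(1-\chi)\sigma^2]\le\alpha$. Changing whether $u$ is seeded changes $F'$ by at most $g(u)$. The Efron–Stein inequality then gives $E\,\mathrm{Var}(F'\mid S\cap J)\le\sum_{u\notin J}q_ug(u)^2\le\alpha$. The triangle inequality in $L^2$ completes the proof. □

### 3.2. Finding a Window

Lemma 1(b) suggests taking the vertices whose infection is correlated with that of $v$. The danger is that some global fluctuation of the active edges makes all vertices correlated. The next lemma rules this out on every graph, at all transmission probabilities. Let $\kappa=3\ln(n+1)(1+2\ln n)$.

**Lemma 3.** *In the independent cascade model, every real function $b$ on subsets of $V$ satisfies*
$$\mathrm{Var}\Big(\sum_{B\in\Pi}b(B)\Big)\le\kappa\;E\sum_{B\in\Pi}b(B)^2 .$$

*Proof.* Let $\omega_e$ indicate that $e$ is active, let $\xi_e=\omega_e-p_e$, and put $f=\sum_{B\in\Pi}b(B)$.

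*Step 1: fluctuations of clusters.* For real numbers $a_e$, let $s_e=a_e^2p_e(1-p_e)$. Let $d(B)$ and $Q(B)$ be the sums of $a_e\xi_e$ and of $s_e$, respectively, over pairs with at least one endpoint in $B$. We claim that
$$E\sum_{B\in\Pi}d(B)^2\le3\ln(n+1)\sum_es_e. \tag{2}$$
We may assume $\sum_es_e=1$. Explore the cluster of a vertex $x$ by revealing, one at a time, an unrevealed pair touching the vertices reached so far, until none is left. Let $d_t$ and $Q_t$ be the sums of $a_e\xi_e$ and $s_e$ over the first $t$ pairs. The choice of the $t$-th pair, and hence $Q_t$, is determined by the past. Thus
$$E\Big[\frac{d_t^2}{1/n+Q_t}\,\Big|\,\text{past}\Big]\le\frac{d_{t-1}^2}{1/n+Q_{t-1}}+\frac{Q_t-Q_{t-1}}{1/n+Q_t}.$$
The last terms sum to at most $\int_0^1(1/n+y)^{-1}dy$. Hence
$$E\frac{d(C_x)^2}{1/n+Q(C_x)}\le\ln(n+1).$$
Give $x$ the weight $\beta_x=1/n+\sum_{e\ni x}s_e$. Then $\beta(V)=3$ and $\beta(C_x)\ge1/n+Q(C_x)$. Since $\sum_{B\in\Pi}d(B)^2=\sum_x\beta_x\,d(C_x)^2/\beta(C_x)$, we obtain (2).

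*Step 2: the effect of single edges.* Choose $a_e$ so that $E[f\mid\omega_e]-Ef=a_e\xi_e$, and let $I=\sum_e\mathrm{Var}(E[f\mid\omega_e])=\sum_es_e$. The event $B\in\Pi$ depends only on pairs touching $B$, so
$$I=E\Big[f\sum_ea_e\xi_e\Big]=E\sum_{B\in\Pi}b(B)d(B).$$
Cauchy–Schwarz and (2) give
$$I\le3\ln(n+1)\,E\sum_{B\in\Pi}b(B)^2. \tag{3}$$

*Step 3: all edges.* Reveal all pairs in an independent, uniformly random order, and consider the Doob martingale of $f$. Conditioning on the revealed pairs gives another independent cascade model, in which their probabilities are $0$ or $1$. So (3) holds conditionally.

When $r$ pairs remain, the next is uniform among them. The next increment therefore has second moment at most $\frac{3\ln(n+1)}{r}E\sum_{B\in\Pi}b(B)^2$. Summing over $1\le r\le\binom n2$ proves the lemma. □

**Lemma 4.** *In the independent cascade model, $\mathrm{poly}(1/\epsilon)\log(n/\delta)$ cascades suffice to find an $M$-window for every vertex with probability $1-\delta$, where $M=\mathrm{poly}(1/\epsilon)\log^2n$.*

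*Proof.* Let $\eta=\alpha^2/(6\Lambda)$, and estimate all covariances $\mathrm{Cov}(Y_u,Y_v)$ to within $\eta$. For a given $v$, let $J$ consist of the $u$ whose estimate is at least $2\eta$.

If $u\notin J$, Lemma 1(b) gives $g(u)\le6\eta/\alpha=\alpha/\Lambda$. By (1), $\sum_{u\notin J}q_ug(u)^2\le\alpha$.

Now treat $J$ as fixed and put $X=\sum_{u\in J}\mu_uY_u$. Then $E[X\mid\Pi]=\sum_{B\in\Pi}b(B)$ with $b(B)=e^{-\mu(B)}\mu(B\cap J)$. Both $\sum_{B\in\Pi}b(B)^2$ and $\mathrm{Var}(X\mid\Pi)$ are at most
$$\sum_{B\in\Pi}e^{-\mu(B)}\mu(B\cap J)^2\le\mu(J).$$
Lemma 3 gives $\mathrm{Var}(X)\le(1+\kappa)\mu(J)$. On the other hand, $\eta\,\mu(J)\le\mathrm{Cov}(X,Y_v)\le\sqrt{\mathrm{Var}(X)}$. Hence $q(J)\le\mu(J)\le(1+\kappa)/\eta^2$. □

## 4. Learning Inside a Window

This section proves the following theorem, whose sample size does not depend on the number of vertices in $J$.

**Theorem 2.** *In any cluster model, given an $M$-window $J$ for $v$, Algorithm 1 uses $\mathrm{poly}(M/\epsilon)$ cascades and $n\,\mathrm{poly}(M/\epsilon)$ time. With probability at least $0.9$ it returns $h$ with $\mathrm{err}_v(h)\le\epsilon/2$.*

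### 4.1. Passing to Poisson Seeds

Let $\gamma\le\alpha/4$ be chosen below, and let $\hat q_u$ be the frequency of $u$ in $\lceil100M/\gamma^2\rceil$ seed sets. Since $E\sum_{u\in J}(\hat q_u-q_u)^2\le\gamma^2/100$, all errors on $J$ are at most $\gamma$ with probability $0.99$.

Remove from $J$ every $u$ with $\hat q_u>1-\alpha/2$. Such a vertex has $\mu_u>\Lambda$ and hence $g(u)=0$, so $J$ remains a window. The remaining vertices have $q_u\le1-\alpha/4$. It follows that
$$\mu(J)\le M':=4M/\alpha,$$
and that $\hat\mu_u=-\ln(1-\hat q_u)$ is within $4\gamma/\alpha$ of $\mu_u$.

Turn each seed set into a vector of counts $N=(N_u)_{u\in J}$. If $u\notin S$, set $N_u=0$. Otherwise draw $N_u$ from the Poisson$(\hat\mu_u)$ law conditioned to be positive, with $N_u=1$ if $\hat\mu_u=0$. Had we used $\mu_u$, the counts would be independent Poisson$(\mu_u)$ variables.

If $K$ is Poisson$(x)$ conditioned to be positive, the derivative of its law in $x$ has $\ell_1$ norm $E|K-EK|/x\le2E(K-1)/x\le2$. So on any one cascade, the actual and ideal counts can be coupled to agree except with probability $4M\gamma/\alpha$.

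The number $m'$ of cascades used below does not depend on $\gamma$. Choose $\gamma$ so that $4M\gamma/\alpha=\min\{\alpha,1/(100m')\}$. At a total cost of $0.02$ in success probability and $\alpha$ in error, **we may assume that the counts are exactly Poisson.**

### 4.2. Characterizing Higher Lifts

Let $\mathcal H$ be the space of functions on $J$ with $\langle w,z\rangle=\sum_{u\in J}\mu_uw_uz_u$, ignoring vertices with $\mu_u=0$. Let $1_C\in\mathcal H$ be the indicator of $C\cap J$, so that $\|1_C\|^2\le\mu(C)$. Tensors carry the Hilbert norm, and linear maps the operator norm.

We use the standard expansion in Charlier polynomials (see Last & Penrose, 2011). For $z\in\mathcal H$ let $\mathcal E_z=\prod_u(1-z_u)^{N_u}e^{\mu_uz_u}$. Every square-integrable $f(N)$ has unique symmetric *coefficients* $f_j\in\mathcal H^{\otimes j}$ satisfying the first identity below for all $z$, and they satisfy the second:
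$$E[f\mathcal E_z]=\sum_{j\ge0}\frac{\langle f_j,z^{\otimes j}\rangle}{j!},\qquad Ef^2=\sum_{j\ge0}\frac{\|f_j\|^2}{j!}. \tag{4}$$
Conditioning on $\Pi$ gives $E[F_J\mathcal E_z]=E[e^{-\mu(C)}e^{\langle1_C,z\rangle}]$. The coefficients of $F_J$ are therefore
$$T_j=E\big[e^{-\mu(C)}1_C^{\otimes j}\big].$$
Thus $T_j(u_1,\dots,u_j)$ is the probability that $v,u_1,\dots,u_j$ lie in one uninfected cluster. By Lemma 5 of Amin et al., $T_1(u)$ is the lift of $u$ on $v$. The higher lifts decay quickly:
$$\|T_j\|^2/j!\le\sup_{x\ge0}e^{-2x}x^j/j!\le2^{-j}. \tag{5}$$

We estimate them through features $\varphi:J\to\mathbb R^D$. Define $\Phi:\mathcal H\to\mathbb R^D$ by $\Phi w=\sum_u\mu_uw_u\varphi(u)$, and put
$$x_C=\Phi1_C,\qquad t_j=\Phi^{\otimes j}T_j=E\big[e^{-\mu(C)}x_C^{\otimes j}\big].$$

Take the counts $N$ of a cascade and the counts $N'$ of an independent *reference* cascade. View $N_u$ and $N'_u$ as numbers of points at $u$, and give each point an independent uniform color in $\{1,\dots,j\}$. Writing $N^i$ and $N'^i$ for the counts of color $i$, define
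$$X_i=j\sum_{u\in J}(N'^i_u-N^i_u)\varphi(u),\qquad \mathbf X_j=X_1\otimes\cdots\otimes X_j .$$

**Lemma 5.** *Suppose $\|\Phi\|\le1$, and let $j\ge1$ and $\tau\in(\mathbb R^D)^{\otimes j}$.*

*(a) $E\langle\tau,\mathbf X_j\rangle^2\le(2j)^j\|\tau\|^2$.*

*(b) $E[Y_v\mathbf X_j]=t_j$.*

*(c) The $j$-th coefficient of $E[\langle\tau,\mathbf X_j\rangle\mid N]/j!$ is the symmetrization of $(\Phi^*)^{\otimes j}\tau$. Its other coefficients vanish.*

*Proof.* The colored counts are independent Poisson$(\mu_u/j)$ variables. So the $X_i$ are independent and centered, with covariance $2j\Phi\Phi^*\preceq2jI$. This gives (a).

Condition on $C$ and on $Y_v=1$. The $X_i$ remain independent, and the only change to their law is that $N^i$ vanishes on $C$. Each $X_i$ then has mean $x_C$, which gives (b).

Finally, $\mathcal E_z=\prod_i\mathcal E_z^i$, where $\mathcal E^i_z=\prod_u(1-z_u)^{N^i_u}e^{\mu_uz_u/j}$. We have $E\mathcal E_z^i=1$ and $E[\mathcal E_z^iN_u^i]=(1-z_u)\mu_u/j$, so $E[\mathcal E_z^iX_i]=\Phi z$. Thus $E[\mathcal E_z\langle\tau,\mathbf X_j\rangle]=\langle\tau,(\Phi z)^{\otimes j}\rangle$, and (c) follows from (4). □

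### 4.3. Algorithm

The features of a vertex are its infection history, suitably rescaled. The tensors $t_j$ are too large to estimate in full, so the algorithm builds small subspaces $W_j$ that capture them, one order at a time. Set
$$\ell=\lceil\log_2(1/\alpha)\rceil,\qquad\lambda=\alpha^3/(60\ell^2),\qquad D=\lceil200M'^2/\lambda^2\rceil .$$
Each empirical mean in steps 4 and 5 uses $m_0$ fresh cascades, each with its own fresh reference cascade. The analysis determines $m_0$.

**Algorithm 1** Learning inside a window.

1. Prune $J$ and form counts as in Section 4.1.
2. Draw $D$ cascades. For $u\in J$, let $y(u)=D^{-1/2}(Y_u^{(1)},\dots,Y_u^{(D)})$.
3. Let $\Gamma$ be $\lambda I$ plus the average of $\sum_uN_u\,y(u)y(u)^\top$ over $D$ further cascades. Set $\varphi(u)=\Gamma^{-1/2}y(u)$.
4. Set $W_0=\mathbb R$, and let $\hat t_0$ be the empirical mean of $Y_v$.
5. For $j=1,\dots,\ell$:
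   - Let $U_j=W_{j-1}\otimes\mathbb R^D$.
   - View the empirical mean of $Y_v\mathbf X_{2j}/j!$ as a bilinear form on $(\mathbb R^D)^{\otimes j}$. Let $\hat R_j$ be the symmetric part of its restriction to $U_j$.
   - Let $W_j$ be spanned by the eigenvectors of $\hat R_j$ with eigenvalue above $2\lambda$. If $\dim W_j>1/\lambda$, return $h=0$.
   - Let $\hat t_j$ be the projection onto $W_j$ of the empirical mean of $Y_v\mathbf X_j$.
6. Store $m_0$ fresh reference cascades and return the following predictor. Given $S$, form $N$. Average $\hat t_0+\sum_{j=1}^\ell\langle\hat t_j,\mathbf X_j\rangle/j!$ over the stored references, with fresh colors each time. Clip the result to $[0,1]$.

No tensor is ever written out. An orthonormal basis of $W_j$ is stored by its coordinates in $U_j$, which has dimension at most $D/\lambda$. The projection of $X_1\otimes\cdots\otimes X_j$ onto $U_j$ or $W_j$ is then computed by at most $j$ matrix-vector products of that size.

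### 4.4. Analysis

We first show that infection histories retain what matters about the hidden cluster. Let $H=\Phi^*\Phi$.

**Lemma 6.** *With probability at least $0.99$, we have $\|\Phi\|\le1$ and*
$$E\big[\chi\,\langle1_C,(I-H)w\rangle^2\big]\le(10\lambda/\alpha)\|w\|^2\quad\text{for all }w\in\mathcal H .$$

*Proof.* Let $Zw=\sum_u\mu_uw_uy(u)$, so that $\Phi=\Gamma^{-1/2}Z$. View $Y=(Y_u)_{u\in J}$ as an element of $\mathcal H$, with $\|Y\|^2\le M'$.

The operator $Z^*Z$ is an average of $D$ independent copies of $Y\otimes Y$. Its expected squared Frobenius distance from $\Sigma=E[Y\otimes Y]$ is at most $M'^2/D$. Given step 2, the matrix $\Gamma-\lambda I$ has mean $ZZ^*$, and each of its $D^2$ entries has variance at most $M'/D^3$. By Markov's inequality, with probability $0.99$,
$$\|Z^*Z-\Sigma\|\le\lambda\qquad\text{and}\qquad0\preceq\Gamma-ZZ^*\preceq2\lambda I .$$
The second bound gives $\|\Phi\|\le1$. Also $Z(I-H)=(\Gamma-ZZ^*)\Gamma^{-1/2}\Phi$, and $\Gamma\succeq\lambda I$, so $\|Z(I-H)\|\le2\sqrt\lambda$. Hence
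$$E\langle Y,(I-H)w\rangle^2\le(4\lambda+\lambda)\|w\|^2.$$
Apply Lemma 1(a) with $c_u=\mu_u((I-H)w)_u$ on $J$ and $c_u=0$ elsewhere. □

Assume this event from now on. Then $\|x_C\|^2\le\mu(C)$. The matrix
$$R_j=t_{2j}/j!=E\big[e^{-\mu(C)}(x_C^{\otimes j})(x_C^{\otimes j})^\top\big]/j!$$
is therefore positive semidefinite with trace at most $1$. Let $P_j$ be the orthogonal projection onto $W_j$.

By Lemma 5(a,b), given the earlier steps, each entry of $\hat R_j$ is unbiased with variance at most $(4e)^{2\ell}/m_0$. Each coordinate of $\hat t_j/\sqrt{j!}$ is unbiased with variance at most $(2e)^\ell/m_0$. Since $\ell=O(\log(1/\alpha))$, some $m_0=\mathrm{poly}(M/\alpha)$ ensures that, with probability $0.99$,
$$\big\|\hat R_j-R_j|_{U_j}\big\|\le\lambda\ \ (1\le j\le\ell),\qquad\|\hat t_j-P_jt_j\|^2\le\lambda\,j!\ \ (0\le j\le\ell). \tag{6}$$
When the first bound holds, $R_j\succeq\lambda I$ on $W_j$. So $\dim W_j\le1/\lambda$ and the algorithm does not stop early.

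**Lemma 7.** *If (6) holds, then for $j\le\ell$ and every $\tau\perp W_j$,*
$$E\big[\chi\,\langle x_C^{\otimes j},\tau\rangle^2\big]\le(3\lambda\,j!/\alpha^2)\|\tau\|^2 .$$

*Proof.* Let $\rho_j$ be the best constant in front of $\|\tau\|^2$, with $\rho_0=0$. Decompose $\tau=\tau'+\tau''$ orthogonally, where $\tau'\in U_j\cap W_j^\perp$ and $\tau''\in W_{j-1}^\perp\otimes\mathbb R^D$.

Since $\chi\le e^{-\mu(C)}/\alpha$, the definition of $W_j$ and (6) give
$$E[\chi\langle x_C^{\otimes j},\tau'\rangle^2]\le(j!/\alpha)\langle\tau',R_j\tau'\rangle\le(3\lambda\,j!/\alpha)\|\tau'\|^2.$$
Write $\tau''=\sum_a\tau_a\otimes e_a$, where $(e_a)$ is the standard basis and $\tau_a\perp W_{j-1}$. By Cauchy–Schwarz,
$$\langle x_C^{\otimes j},\tau''\rangle^2\le\|x_C\|^2\sum_a\langle x_C^{\otimes(j-1)},\tau_a\rangle^2.$$
Hence $E[\chi\langle x_C^{\otimes j},\tau''\rangle^2]\le\Lambda\rho_{j-1}\|\tau''\|^2$.

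The triangle inequality in $L^2$ and Cauchy–Schwarz now give $\rho_j\le\Lambda\rho_{j-1}+3\lambda\,j!/\alpha$. Using $i!\,(j-i)!\le j!$,
$$\rho_j\le\frac{3\lambda}\alpha\sum_{i=1}^j\Lambda^{j-i}\,i!\le\frac{3\lambda\,j!}{\alpha}e^\Lambda=\frac{3\lambda\,j!}{\alpha^2}.\qquad\square$$

*Proof of Theorem 2.* First consider the function that step 6 approximates,
$$h^*=\hat t_0+\sum_{j=1}^\ell E[\langle\hat t_j,\mathbf X_j\rangle\mid N]/j!.$$
Symmetrization is an orthogonal projection that fixes $T_j$. So (4), (5), (6) and Lemma 5(c) give
$$E(F_J-h^*)^2\le\lambda+\sum_{j=1}^\ell\frac{\|T_j-(\Phi^*)^{\otimes j}\hat t_j\|^2}{j!}+2^{-\ell}. \tag{7}$$
Put $T_j'=E[\chi e^{-\mu(C)}1_C^{\otimes j}]$ and $T_j''=T_j-T_j'$, and abbreviate $\Psi=\Phi^{\otimes j}$. Then
$$T_j-\Psi^*\hat t_j=(I-H^{\otimes j})T_j'+\Psi^*(I-P_j)\Psi T_j'+(I-\Psi^*P_j\Psi)T_j''+\Psi^*(P_jt_j-\hat t_j).$$
We bound the four terms in turn.

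*First term.* Write a unit tensor as $\tau=\sum_aw_a\otimes e_a$, where now $(e_a)$ is an orthonormal basis of $\mathcal H^{\otimes(j-1)}$. By Cauchy–Schwarz and Lemma 6,
$$\big\langle((I-H)\otimes I)T_j',\tau\big\rangle^2\le\Lambda^{j-1}\sum_aE\big[\chi\langle1_C,(I-H)w_a\rangle^2\big]\le10\lambda\Lambda^{j-1}/\alpha .$$
The operator $I-H^{\otimes j}$ telescopes into $j$ terms, each applying $I-H$ in one position and contractions in the others. Since $T'_j$ is symmetric, the first term has squared norm at most
$$10j^2\lambda\Lambda^{j-1}/\alpha\le10j\lambda\,j!/\alpha^2,$$
where we used $\Lambda^{j-1}/(j-1)!\le e^\Lambda=1/\alpha$.

*Second term.* We have $\Psi T_j'=E[\chi e^{-\mu(C)}x_C^{\otimes j}]$. By Lemma 7, the squared norm is at most $3\lambda\,j!/\alpha^2$.

*Third term.* Since $0\preceq\Psi^*P_j\Psi\preceq I$, its norm is at most $\|T_j''\|$. The $T_j''$ are the coefficients of $E[F''\mid S\cap J]$. By (4) and Lemma 2, $\sum_{j\ge1}\|T_j''\|^2/j!\le\alpha$.

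*Fourth term.* Its squared norm is at most $\lambda\,j!$, by (6).

Substituting in (7),
$$E(F_J-h^*)^2\le\lambda+56\ell^2\lambda/\alpha^2+4\alpha+\alpha\le6\alpha .$$
The difference $F-F_J$ is orthogonal to all functions of $N$, so Lemma 2 gives $E(F-h^*)^2\le10\alpha$.

Given $N$, step 6 averages $m_0$ independent unbiased estimates of $h^*$. By (5) and (6), $\|\hat t_j\|^2\le4\,j!$. Lemma 5(a) then bounds the mean squared deviation of the average from $h^*$ by $4\ell^2(2e)^\ell/m_0$. Take $m_0$ large enough that this is at most $\alpha/100$. With probability $0.99$ over the stored references, the mean squared deviation is at most $\alpha$.

Clipping does not increase the error. Adding the cost of Section 4.1,
$$\mathrm{err}_v(h)\le(\sqrt{10}+1)^2\alpha+\alpha<20\alpha=\epsilon/2.$$
The failure probabilities total at most $0.05$. □

*Proof of Theorem 1.* Find windows using Lemma 4. For each $v$, run Algorithm 1 independently $O(\log(n/\delta))$ times and validate. The same cascades serve all vertices, and a union bound completes the proof. □

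## 5. A Generalized Algorithm for Networks of Any Size

Independence of the edges, and the factors of $\log n$, were needed only to find windows and to cover all vertices at once. We now find a window by search. This works in every cluster model, and takes polynomial time for each fixed $\epsilon$.

### 5.1. Removing the Dependence on $n$

**Theorem 3.** *Consider any cluster model with $q(V)\le k$, where $k\ge2$ is known, and let $\epsilon,\delta\in(0,1/2)$. For each $v$, a predictor with $\mathrm{err}_v\le\epsilon$ can be learned with probability $1-\delta$ from $\mathrm{poly}(1/\epsilon)\log(k/\delta)$ cascades, in time $n\,(k/\delta)^{\mathrm{poly}(1/\epsilon)}$.*

Again the same cascades serve all vertices. Replacing $\delta$ by $\epsilon\delta$ and using Markov's inequality, the error averaged over vertices is at most $2\epsilon$ with probability $1-\delta$. The sample size is then independent of $n$. Replacing $\delta$ by $\delta/n$ covers every vertex with $\mathrm{poly}(1/\epsilon)\log(n/\delta)$ cascades.

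*Proof.* Let $\zeta=\chi\,(Y_v-e^{-\mu(C)})/\sigma^2$, read as $0$ when $\chi=0$. Given $\Pi$, the variable $Y_u$ equals $Y_v$ if $u\in C$ and is independent of $Y_v$ otherwise. Hence
$$g(u)=E[Y_u\zeta],\qquad E\zeta^2\le2/\alpha .$$
The learner cannot observe $\zeta$. We show that a short signed sum of observable variables can replace it.

Set $\eta=\alpha/(10\Lambda)$, $s=\lceil2/(\alpha\eta^2)\rceil$ and $r=\lceil(4/\alpha)\ln(5s/\delta)\rceil$. Draw $s$ batches of $r$ seed sets, and call their union the *pool*. It has at most $5srk/\delta$ vertices with probability $1-\delta/5$; otherwise the algorithm stops.

*A short sum exists.* The following process is used only in the analysis. Start with $\zeta_0=0$, and let
$$B_t=\{u:|g(u)-E[Y_u\zeta_t]|>\eta\},$$
where expectations are over a fresh cascade. Stop if $q(B_t)\le\alpha/4$. Otherwise batch $t+1$ contains some $a\in B_t$, except with probability $e^{-r\alpha/4}\le\delta/(5s)$. Set $\zeta_{t+1}=\zeta_t\pm\eta Y_a$, using the sign of $g(a)-E[Y_a\zeta_t]$. Then
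$$E(\zeta-\zeta_{t+1})^2<E(\zeta-\zeta_t)^2-2\eta^2+\eta^2 .$$
Fewer than $s$ such steps are possible. So with probability $1-\delta/5$ there is a sum $\zeta^*$ of at most $s$ terms $\pm\eta Y_a$, with each $a$ in the pool, such that $|g(u)-E[Y_u\zeta^*]|\le\eta$ outside a set of $q$-mass at most $\alpha/4$.

*It yields a window.* Draw $\lceil2s^2\ln(40k/(\alpha\delta))\rceil$ fresh cascades. For every sum $\tilde\zeta$ of this form, let $\hat g(u)$ be the empirical mean of $Y_u\tilde\zeta$, and form the candidate $J=\{u:\hat g(u)\ge3\eta\}$.

Consider the candidate given by $\zeta^*$. Since $|\zeta^*|\le s\eta$, Hoeffding's inequality shows that each $\hat g(u)$ misses its mean by more than $\eta$ with probability at most $\alpha\delta/(20k)$. By Markov's inequality, with probability $1-\delta/5$ the vertices where this happens have $q$-mass at most $\alpha/4$.

Then $|\hat g-g|\le2\eta$ outside a set of $q$-mass at most $\alpha/2$. Away from that set, $g\ge\eta$ on $J$ and $g\le5\eta$ off $J$. By (1),
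$$q(J)\le\Lambda/\eta+1,\qquad\sum_{u\notin J}q_ug(u)^2\le5\eta\Lambda+\alpha/2=\alpha .$$
So this candidate is an $M$-window with $M=\Lambda/\eta+1=\mathrm{poly}(1/\epsilon)$.

*Selection.* Run Algorithm 1 with this $M$ on every candidate, $O(\log(1/\delta))$ times, sharing fresh cascades among the candidates. With probability $1-\delta/5$ some output has error at most $\epsilon/2$. There are at most $(10srk/\delta+1)^s$ candidates. Validation with failure probability $\delta/5$ therefore uses $\mathrm{poly}(1/\epsilon)\log(k/\delta)$ cascades. □

### 5.2. Limitations

We finish by showing that the factor $\log k$, the symmetry of the network and the independence of the seeds are all needed. Part (c) concerns the question of Amin et al. about more general seed distributions. A mixture of just two product distributions already forces polynomially many cascades.

**Theorem 4.** *In each setting below, every learner that sees $m$ cascades has expected error at least $1/100$, averaged over vertices, on some independent cascade instance.*

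*(a) Undirected networks, independent seeds with $q(V)=k$ for an integer $k\ge2$, and $m\le\log_3(k/2)$.*

*(b) Directed networks with $n$ even, independent seeds with $q_u=1/n$, and $m\le n/2$.*

*(c) Undirected networks with $n=2r^4+1$ and $r$ large, seeds from an unknown mixture of two product distributions, and $m\le r$.*

*Proof.* In each case we choose the instance at random and bound the Bayes error.

(a) Take a uniformly random perfect matching on $2k$ vertices, with $p_e=1$ on its edges and $q_u=1/2$. In each cascade a vertex is seeded, infected but not seeded, or uninfected. Histories thus divide the vertices into at most $3^m$ classes. At least half of the vertices lie in classes of size three or more.

The posterior is invariant under permutations within classes. Suppose the learner is told the class of the partner of $v$, and that this class has size at least three. The partner is then uniform among $d\ge2$ candidates. The posterior variance of $F_v(S)$, averaged over $S$, is $\frac12\cdot\frac14(1-1/d)\ge1/16$. The average error is therefore at least $1/32$.

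(b) Take $n/2$ sources and $n/2$ sinks. By a fair coin, each source has either no arcs or arcs of probability $1$ to all sinks. The coin of a source that was never seeded is independent of the data.

Each source is never seeded with probability at least $1/2$, and is the only seed of the new cascade with probability at least $1/(en)$. So with probability at least $1/(4e)$, the new seed set is a single source never seeded before. Each sink then has Bayes error $1/4$. The average error is at least $1/(32e)>1/100$.

(c) Take a vertex $z$, a *core* of $r^4$ vertices connected by edges of probability $1$, and $r^4$ leaves. Each leaf is independently a *member* with probability $\pi=r^{-7/4}$. Members attach to the core and other leaves attach to $z$, each by one edge of probability $1/r$.

The core is never seeded, and $z$ is seeded with probability $1-1/n$. Each cascade tosses a fair coin. On heads, all leaves are seeded independently with probability $1/r$. On tails, only non-members are.

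On tails the core is uninfected. On heads it escapes with probability $(1-\pi/r^2)^{r^4}\le e^{-r^{1/4}}$, averaged over the network. Up to total variation $o(1)$, we may therefore use an ideal experiment in which $z$ is always seeded and the core is declared infected exactly on heads.

In that experiment the training coins are visible, and the leaves are independent given them. Members and non-members behave identically on heads. On tails a member is unseeded and uninfected, as is a non-member with probability $(1-1/r)^2$. So the likelihood ratio in favor of membership is at most $(1-1/r)^{-2m}\le16$, and each posterior membership probability $\pi_u$ is $O(\pi)$.

Given the data, the leaves of the new cascade are seeded independently, with probabilities $1/r$ on heads and $(1-\pi_u)/r$ on tails. The Kullback–Leibler divergence between these two laws is $O(r^4\pi^2/r)=o(1)$. The learner thus has vanishing information about the new coin.

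For $v$ in the core, $F_v(S)$ differs from the indicator of tails by $o(1)$ in mean. The error is therefore at least $1/4-o(1)$ on nearly half of the vertices. □
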